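\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pl}{\mathcal{P}_\ell}
\newcommand{\cd}{\overset{d}{\Longrightarrow}}

\title{A short proof of the central limit theorem for non-linear functionals of non-iid empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}
Let $(X_i)_{i\ge1}$ be random vectors in $\R^d$ and let $U$ be a real function on a Wasserstein space. This note concerns the asymptotic normality of
\begin{equation}\label{goal}
\sqrt N\,\big(U(\mu_N)-U(\mu)\big),\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},
\end{equation}
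where $\mu$ is the limit of $\mu_N$.

For iid samples the question goes back to von Mises \cite{vM}. Boos and Serfling \cite{BS} and Dudley \cite{Du} controlled the remainder of his expansion through differentiability conditions of Fr\'echet type. Jourdain and Tse \cite{JT} assumed instead that $U$ has a linear functional derivative near $\mu$, H\"older continuous in the measure. They pass from $\mu$ to $\mu_N$ by inserting one observation at a time, which produces a martingale array.

Flenghi and Jourdain \cite{FJ} extended this result to independent non-equidistributed vectors and to Markov chains. Theirs are the only earlier proofs of these two theorems that we know. For a Markov chain, they stop the interpolation when it leaves a ball, solve a Poisson equation for every measure in the ball, and estimate how the solution depends on the measure. They then split the leading sum into four terms, one of which is a martingale array, and check the convergence of its bracket and a conditional Lindeberg condition. The independent case requires a second array and a second round of verifications.

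We deduce both theorems from a single statement: with $f=\frac{\delta U}{\delta m}(\mu,\cdot)$,
\begin{equation}\label{lin}
\sqrt N\,\big(U(\mu_N)-U(\mu)-(\mu_N-\mu)(f)\big)\longrightarrow0\quad\text{in probability}.
\end{equation}
We keep the interpolation of \cite{JT,FJ} and make two changes.
\begin{itemize}
\item The linear part of $U$ is subtracted \emph{before} interpolating. The derivative of what remains is small near $\mu$, so an upper bound on a second moment is enough. No bracket has to be identified.
\item When $X_j$ is inserted, the derivative is evaluated at the measure reached \emph{about $\log N$ steps earlier}. That measure is nearly independent of $X_j$, so the second moment is bounded by expanding the square. The delay costs only a logarithm in the Taylor remainder, which has a power of $N$ to spare.
\end{itemize}
The argument uses no stopping time, no strong law of large numbers, no martingale array and no Poisson equation with a parameter. Once \eqref{lin} is known, only the classical central limit theorem for the fixed function $f$ is needed. The hypotheses also become weaker: the tail assumption of \cite{FJ} disappears in the independent case, and either of their two H\"older conditions suffices for Markov chains.

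Going back by one mixing time is a familiar device in stochastic optimization with dependent data; see for example Duchi, Agarwal, Johansson and Jordan \cite{DAJJ}. The background facts on Markov chains are due to Hairer and Mattingly \cite{HM} and to Gordin and Lif\v sic \cite{GL}. We include their short arguments, so that no statement of \cite{FJ} is used.

Section 1 fixes the notation and states the two theorems. Section 2 proves \eqref{lin} and applies it to each setting.

\section{Main Results}
We write $\tau(h)=\int h\,d\tau$, and $|\tau|$ for the total variation measure of a signed measure $\tau$. The law of $X_i$ is $\nu_i$, and $\bar\nu_N=\frac1N\sum_{i=1}^N\nu_i$. The letter $C$ denotes a finite constant that may change from line to line. Gaussian laws may be degenerate.

\subsection{Independent Non-Equidistributed Random Variables}
Linear functionals are covered by the Lindeberg--Feller theorem, which we use in the following form \cite[Proposition 2.27]{vdV}. For each $N$, let $Z_{N,1},\dots,Z_{N,N}$ be independent and square integrable. If $\sum_i\operatorname{Var}(Z_{N,i})\to s^2$ and $\sum_i\E(Z_{N,i}^21_{\{|Z_{N,i}|>\epsilon\}})\to0$ for every $\epsilon>0$, then $\sum_i(Z_{N,i}-\E Z_{N,i})\cd\mathcal N(0,s^2)$.

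\subsubsection{The Wasserstein distance and the linear functional derivative}
Fix $\ell\ge0$ and set
$$v(x)=1+|x|^\ell,\qquad w=\sqrt v .$$
Let $\Pl(\R^d)$ be the set of probability measures that integrate $v$. For $\ell>0$, the distance $W_\ell(m,m')$ is the infimum of $(\E|Y-Y'|^\ell)^{1/(\ell\vee1)}$ over all couplings $(Y,Y')$ of $m$ and $m'$. For $\ell=0$ it is the infimum of $\E(1\wedge|Y-Y'|)$.

We need only the topology of $W_\ell$. One has $W_\ell(m_n,m)\to0$ if and only if $m_n\to m$ weakly and $m_n(v)\to m(v)$; see \cite[Theorem 6.9 and Corollary 6.13]{Vi}, and \cite[Lemma 5.1]{JT} for $0<\ell<1$. In that case, by uniform integrability, $m_n(\phi)\to m(\phi)$ for every measurable, $m$-a.e.\ continuous $\phi$ with $|\phi|\le Cv$.

\begin{definition}\label{def}
A linear functional derivative of $U:\Pl(\R^d)\to\R$ at $m$ is a measurable function $D_m=\frac{\delta U}{\delta m}(m,\cdot)$ such that $D_m/v$ is bounded and
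$$\frac{d}{d\epsilon}\Big|_{\epsilon=0^+}U\big(m+\epsilon(m'-m)\big)=(m'-m)(D_m)\qquad\text{for all }m'\in\Pl(\R^d).$$
\end{definition}

As is implicit in \cite{FJ}, $U$ is taken to be Borel, so that \eqref{goal} is a random variable. We normalize $D_m(0)=0$, which preserves the hypotheses below up to constants and does not change the limit laws. Then $D_m(x)$ is jointly measurable in $(m,x)$, being the limit of $n[U(m+\frac1n(\delta_x-m))-U(m+\frac1n(\delta_0-m))]$.

\subsubsection{Statement of the theorem}
Let $\mu\in\Pl(\R^d)$. We keep the labels of \cite{FJ} for the hypotheses and write $f=D_\mu$ throughout.
\begin{description}
\item[RU1] $D_m$ exists for all $m$ in a $W_\ell$-ball $B$ with center $\mu$ and positive radius.
\item[RU2] $|D_m|\le Cw$ for all $m\in B$.
\item[RU3] $\sup_x|D_m(x)-f(x)|/w(x)\to0$ as $W_\ell(m,\mu)\to0$.
\item[RU4] $f$ is continuous $\mu$-almost everywhere.
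\item[RU5] For some $\alpha\in(\frac12,1]$, all $m,m'\in B$ and all $x$,
$$|D_{m'}(x)-D_m(x)|\le C\Big[v(x)\big(|m'-m|(\R^d)\big)^\alpha+\big(1+|x|^{\ell(1-\alpha)}\big)\Big(\int|y|^\ell\,|m'-m|(dy)\Big)^\alpha\Big].$$
\end{description}

\begin{teo}[CLT for independent non-equidistributed r.v.]\label{ind}
Let the $X_i$ be independent with laws $\nu_i\in\Pl(\R^d)$. Suppose that
\begin{enumerate}
\item $\frac1N\sum_{i=1}^N\nu_i\otimes\nu_i$ converges in $W_\ell$ to some $\eta\in\Pl(\R^{2d})$ with both marginals equal to $\mu$;
\item $\big|\sqrt N(\bar\nu_N-\mu)-\sigma\big|(v)\to0$ for some signed measure $\sigma$ with $|\sigma|(v)<\infty$.
\end{enumerate}
Under \textbf{RU1--5},
$$\sqrt N\big(U(\mu_N)-U(\mu)\big)\cd\mathcal N\Big(\sigma(f),\ \mu(f^2)-\int f(x)f(y)\,\eta(dx,dy)\Big).$$
\end{teo}

\begin{remark}
This is \cite[Theorem 2]{FJ} without its hypothesis \textbf{TX}, which requires $\sum_i\frac1i\E(|X_i|^\ell-i^\beta)^+<\infty$ for some $\beta\in(0,1)$. The statement there places $\sigma$ in $\Pl(\R^d)$. Since $\sigma$ has total mass zero, a signed measure is meant.
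\end{remark}

\subsection{Markov Chains}
\subsubsection{Markov chains and the Poisson equation}
Consider the following conditions on a Markov kernel $P$ on $\R^d$.
\begin{description}
\item[L1] $PV\le\gamma V+K$ for some measurable $V:\R^d\to\R_+$, $\gamma\in(0,1)$ and $K\ge0$.
\item[L2'] For some $R>4K/(1-\sqrt\gamma)^2$ and $\rho\in(0,1]$, one has $\big(P(x,\cdot)\wedge P(y,\cdot)\big)(\R^d)\ge\rho$ whenever $V(x)+V(y)\le R$.
\item[L3] $|x|^\ell\le C(1+V(x))$ for all $x$.
\end{description}
Under these conditions $P$ has a unique invariant probability measure $\mu$, which lies in $\Pl(\R^d)$. Moreover, when $|f|\le Cw$, the Poisson equation
\begin{equation}\label{poisson}
F-PF=f-\mu(f)
\end{equation}
has a solution bounded by a multiple of $1+V$, unique in this class up to an additive constant. Both facts are checked in Section \ref{secmarkov}.

The only limit theorem we import in this setting is Billingsley's \cite{Bi}: a stationary ergodic sequence $(\Delta_i)$ of square integrable martingale differences satisfies $N^{-1/2}\sum_{i=1}^N\Delta_i\cd\mathcal N(0,\E\Delta_1^2)$.

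\subsubsection{Statement of the theorem}
For Markov chains, Flenghi and Jourdain replace \textbf{RU5} by the following condition.
\begin{description}
\item[RU6] For some $\alpha\in(\frac12,1]$, all $m,m'\in B$ and all $x$,
$$|D_{m'}(x)-D_m(x)|\le Cw(x)\Big(\int\big(1+|y|^{\frac\ell{2\alpha}}\big)\,|m'-m|(dy)\Big)^\alpha .$$
\end{description}

\begin{teo}[CLT for Markov chains]\label{markov}
Let $(X_i)_{i\ge1}$ be a Markov chain with an arbitrary initial law, whose kernel $P$ satisfies \textbf{L1}, \textbf{L2'} and \textbf{L3}. Let $\mu$ be its invariant probability measure. Assume \textbf{RU1--3}, and either \textbf{RU5} or \textbf{RU6}. Then, with $F$ as in \eqref{poisson},
$$\sqrt N\big(U(\mu_N)-U(\mu)\big)\cd\mathcal N\big(0,\ \mu(F^2)-\mu((PF)^2)\big).$$
\end{teo}

Under \textbf{RU6} this is \cite[Theorem 6]{FJ}.

\section{Proof of the Results}
\subsection{Reduction to a Linear Functional}
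Let $\F_i=\sigma(X_1,\dots,X_i)$, with $\F_i$ trivial for $i\le0$. Let $\nu_{j|i}$ be the conditional law of $X_j$ given $\F_i$, and put
$$\xi_j=\delta_{X_j}-\nu_j .$$
In this subsection we assume only two properties of the sample.
\begin{description}
\item[X1] $|\bar\nu_N-\mu|(v)\le C/\sqrt N$ for all $N$.
\item[X2] For some $\chi\in(0,1)$, $\ \big\|\,|\nu_{j|i}-\nu_j|(w)\,\big\|_{L^2}\le C\chi^{j-i}$ for all $1\le i<j$.
\end{description}
By \textbf{X1}, the sequence $\E\mu_N(v)=\bar\nu_N(v)$ is bounded.

\begin{prop}\label{red}
Assume \textbf{X1--2}, \textbf{RU1--3}, and either \textbf{RU5} or \textbf{RU6}. Then \eqref{lin} holds.
\end{prop}

The two H\"older conditions enter through one common consequence. If $m,m'\in B$, $t>0$, and $\pi$ is a nonnegative measure of mass at most $1$, then
\begin{equation}\label{holder}
|m'-m|\le t\pi\quad\Longrightarrow\quad|D_{m'}-D_m|\le Ct^\alpha\big(v+\pi(v)\big).
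\end{equation}
Indeed, \textbf{RU5} gives the bound $Ct^\alpha(v+v^{1-\alpha}\pi(v)^\alpha)$, while \textbf{RU6} and H\"older's inequality give $Ct^\alpha v^{1/2}\pi(v)^{1/2}$. In both cases the geometric mean of $v$ and $\pi(v)$ is at most their sum.

Condition \textbf{X2} enters only through the next lemma.

\begin{lemma}\label{var}
Let $N,L\ge1$ be integers with $N\chi^L\le1$. For $j\le N$, let $h_j$ be an $\F_{j-L}\otimes\mathcal B(\R^d)$-measurable random function with $|h_j|\le w$. Then
$$\E\Big[\Big(\sum_{j=1}^N\xi_j(h_j)\Big)^2\Big]\le CN,$$
where $C$ does not depend on $N$, $L$ or $(h_j)$.
\end{lemma}
\begin{proof}
The variable $Y_i=\xi_i(h_i)$ is $\F_i$-measurable and $\E Y_i^2\le4\nu_i(v)$. Let $i<j$ and $k=i\vee(j-L)$. Both $Y_i$ and $h_j$ are determined by $\F_k$, so conditioning on $\F_k$ and applying the Cauchy--Schwarz inequality gives
$$|\E(Y_iY_j)|=\big|\E\big[Y_i\,(\nu_{j|k}-\nu_j)(h_j)\big]\big|\le C\|Y_i\|_{L^2}\,\chi^{j-k}\le C\nu_i(v)\,(\chi^{j-i}+\chi^L),$$
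where we used $\nu_i(v)\ge1$. Summing, the second moment is at most $C(1+N\chi^L)\,N\bar\nu_N(v)\le CN$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{red}]
Replace $U(m)$ by $U(m)-U(\mu)-(m-\mu)(f)$. This preserves the hypotheses, and now
$$U(\mu)=0,\qquad D_\mu=0 .$$
We must show that $\sqrt N\,U(\mu_N)\to0$ in probability. Fix $\epsilon>0$. No constant $C$ below depends on $\epsilon$ or $N$. For integers $k\le N$ set
$$S_k=\sum_{1\le j\le k}\xi_j,\qquad m_k=\bar\nu_N+\frac{S_k}N .$$
Each $m_k$ is an $\F_k$-measurable element of $\Pl(\R^d)$. We have $m_k=\bar\nu_N$ for $k\le0$, and $m_N=\mu_N$.

\medskip\noindent\textbf{FIRST STEP} (localization).\quad
Let $\phi_1=v$, and let $(\phi_q)_{q\ge2}$ be a uniformly dense sequence in the set of nonnegative continuous functions with compact support. Convergence to $\mu$ against every $\phi_q$ implies convergence in $W_\ell$. Hence, for some $p$, the convex set
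$$O=\{m\in\Pl(\R^d):\ |m(\phi_q)-\mu(\phi_q)|<1/p\ \text{ for all }q\le p\}$$
satisfies
\begin{equation}\label{small}
m\in B\quad\text{and}\quad|D_m|\le\epsilon w\qquad\text{for all }m\in O .
\end{equation}
Otherwise, choosing one counterexample for each $p$ would give a sequence that tends to $\mu$ and contradicts \textbf{RU3}.

We claim that the event $\Omega_N=\{m_0,\dots,m_N\in O\}$ has probability tending to $1$. By \textbf{X1}, it suffices to show that $\E\max_{k\le N}|S_k(\phi)|=o(N)$ for each $\phi=\phi_q$. Take $M>0$ and $b=\lceil N^{3/4}\rceil$. The increments of $S_k(\phi\wedge M)$ are bounded by $M$, so
$$\max_{k\le N}|S_k(\phi)|\le Mb+\sum_{1\le n\le N/b}|S_{nb}(\phi\wedge M)|+N(\mu_N+\bar\nu_N)\big((\phi-M)^+\big).$$
Deterministic functions are admissible in Lemma \ref{var} for every $L$, whence $\E|S_k(\phi\wedge M)|\le CM\sqrt k$. The first two terms therefore have expectation $O(N^{3/4})$. By \textbf{X1},
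$$\limsup_{N\to\infty}\frac1N\,\E\max_{k\le N}|S_k(\phi)|\le2\mu\big((\phi-M)^+\big),$$
and the claim follows as $M\to\infty$.

\medskip\noindent\textbf{SECOND STEP} (interpolation).\quad
For $m,m'\in O$ let $m^s=(1-s)m+sm'$. Apply Definition \ref{def} at $m^s$, in the directions $m'$ and $m$. This shows that $s\mapsto U(m^s)$ has right and left derivatives equal to $(m'-m)(D_{m^s})$, one-sided at the ends of $[0,1]$. By the mean value theorem,
$$U(m')-U(m)=(m'-m)(D_{\tilde m})\quad\text{for some $\tilde m$ on the segment $[m,m']$.}$$
On $\Omega_N$, we use this for the pairs $(\mu,\bar\nu_N)$ and $(m_{j-1},m_j)$. With \eqref{small} and \textbf{X1} we get
\begin{equation}\label{tele}
|U(\bar\nu_N)|\le\frac{C\epsilon}{\sqrt N},\qquad U(\mu_N)-U(\bar\nu_N)=\frac1N\sum_{j=1}^N\xi_j(D_{\tilde m_j}),\qquad\tilde m_j\in[m_{j-1},m_j].
\end{equation}

\medskip\noindent\textbf{THIRD STEP} (delay).\quad
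Let $L$ be the least positive integer with $N\chi^L\le1$, so that $L=O(\log N)$. Define
$$h_j=D_{m_{j-L}}\ \text{ if }m_{j-L}\in O,\qquad h_j=0\ \text{ otherwise}.$$
By \eqref{small}, Lemma \ref{var} applies to the functions $h_j/\epsilon$ and gives
\begin{equation}\label{mainterm}
\E\Big|\sum_{j=1}^N\xi_j(h_j)\Big|\le C\epsilon\sqrt N .
\end{equation}
To compare $h_j$ with $D_{\tilde m_j}$, set
$$\lambda_i=\frac{\delta_{X_i}+\nu_i}2,\qquad\pi_j=\frac1L\sum_{(j-L)^+<i\le j}\lambda_i .$$
Then $\pi_j$ has mass at most $1$. Since $|\xi_i|\le2\lambda_i$, we have $|\tilde m_j-m_{j-L}|\le\frac{2L}N\pi_j$. On $\Omega_N$, inequality \eqref{holder} therefore yields
$$|\xi_j(D_{\tilde m_j}-h_j)|\le C(L/N)^\alpha\big(\lambda_j(v)+\pi_j(v)\big).$$
Each $\lambda_i$ occurs in at most $L$ of the $\pi_j$, so $\sum_{j\le N}\pi_j\le\sum_{j\le N}\lambda_j=\frac N2(\mu_N+\bar\nu_N)$. Inserting these bounds in \eqref{tele}, we find that on $\Omega_N$
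$$\sqrt N\,|U(\mu_N)|\le C\epsilon+\frac1{\sqrt N}\Big|\sum_{j=1}^N\xi_j(h_j)\Big|+CL^\alpha N^{\frac12-\alpha}\,(\mu_N+\bar\nu_N)(v).$$
The points $\tilde m_j$ no longer appear, so their measurability is irrelevant. Taking expectations and using \eqref{mainterm},
$$\E\big[1\wedge\sqrt N\,|U(\mu_N)|\big]\le\mathbb P(\Omega_N^c)+C\epsilon+CL^\alpha N^{\frac12-\alpha}.$$
Since $\alpha>\frac12$, we conclude by letting $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Markov Chains}\label{secmarkov}
What remains is standard. We first need Harris' theorem. It is stated in \cite{HM} under a minorization condition, so we repeat the argument of that paper with the pairwise condition \textbf{L2'}.

\begin{lemma}\label{harris}
Under \textbf{L1} and \textbf{L2'}, $P$ has a unique invariant probability measure $\mu$, and $\mu(V)<\infty$. There is $\chi\in(0,1)$ such that, for both $G=V$ and $G=\sqrt V$,
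\begin{equation}\label{geo}
|P^n(x,\cdot)-\mu|(1+G)\le C\chi^n(1+G(x)),\qquad x\in\R^d,\ n\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $(G,a,c,A)$ be $(V,\gamma,K,R)$ or $(\sqrt V,\sqrt\gamma,\sqrt K,\sqrt R)$. In both cases $PG\le aG+c$, by Jensen's inequality in the second. Also $A>2c/(1-a)$, and $G(x)+G(y)\le A$ implies $V(x)+V(y)\le R$.

Choose $\beta>0$ with $\beta c<\rho$, and put $g=1+\beta G$ and $s=G(x)+G(y)$. For some $\chi<1$ independent of $x$ and $y$,
$$|P(x,\cdot)-P(y,\cdot)|(g)\le2+\beta(as+2c)-2\rho1_{\{s\le A\}}\le\chi(2+\beta s)=\chi\big(g(x)+g(y)\big).$$
Indeed, the factor $a\vee(1-\rho+\beta c)$ works for $s\le A$, and $\frac{2+\beta(aA+2c)}{2+\beta A}$ works for $s>A$.

A nonzero signed measure $\tau$ of mass zero equals $\iint(\delta_x-\delta_y)\,\tau^+(dx)\tau^-(dy)/\tau^+(\R^d)$, so $|\tau P|(g)\le\chi|\tau|(g)$. Thus $P$ is a contraction of the space of probability measures that integrate $g$, which is complete for the distance $|m-m'|(g)$. Its fixed point $\mu$ satisfies \eqref{geo}. In particular $P^n(x,\cdot)\to\mu$ for every $x$, so there is no other invariant probability measure.
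\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
The limit law does not depend on $\nu_1$. By conditioning on $X_1$ and dominated convergence, we may therefore assume that $X_1=x$ is deterministic. Then $\nu_j=P^{j-1}(x,\cdot)$ and $\nu_{j|i}=P^{j-i}(X_i,\cdot)$.

By \textbf{L3}, $v\le C(1+V)$ and $w\le C(1+\sqrt V)$. Inequality \eqref{geo} with $G=V$ gives $|\bar\nu_N-\mu|(v)\le C/N$, hence \textbf{X1}. With $G=\sqrt V$ it gives
$$|\nu_{j|i}-\nu_j|(w)\le C\chi^{j-i}\big(2+\sqrt{V(X_i)}+\sqrt{V(x)}\big).$$
This implies \textbf{X2}, because $\E V(X_i)\le V(x)+K/(1-\gamma)$ by \textbf{L1}. By Proposition \ref{red}, it remains to find the limit law of $T_N=\sqrt N(\mu_N-\mu)(f)$.

For this we follow \cite{GL}. By \eqref{geo}, the series $F=\sum_{n\ge0}(P^nf-\mu(f))$ satisfies $|F|\le C(1+\sqrt V)$ and solves \eqref{poisson}. In particular $\mu(F^2)<\infty$. The difference $H$ of two solutions bounded by multiples of $1+V$ is constant, since $H=P^nH\to\mu(H)$. By \eqref{poisson},
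$$T_N=\frac1{\sqrt N}\sum_{i=1}^N\Delta_i+\frac{F(X_1)-F(X_{N+1})}{\sqrt N},\qquad\Delta_i=F(X_{i+1})-PF(X_i).$$
The chain started from $\mu$ is stationary, and it is ergodic because $\mu$ is the only invariant law. For that chain the last term tends to $0$ in $L^2$, and the $\Delta_i$ are martingale differences with variance $\mu(F^2)-\mu((PF)^2)$. Billingsley's theorem gives the announced limit for $T_N$.

To return to the starting point $x$, note that for fixed $k$ the contribution of $X_1,\dots,X_k$ to $T_N$ tends to $0$. By the Markov property, for bounded Lipschitz $\psi$,
$$\limsup_{N\to\infty}|\E_x\psi(T_N)-\E_\mu\psi(T_N)|\le\|\psi\|_\infty\,|P^k(x,\cdot)-\mu|(\R^d).$$
The right-hand side tends to $0$ as $k\to\infty$.
\end{proof}

\subsection{Independent Non-Equidistributed Random Variables}
\begin{proof}[Proof of Theorem \ref{ind}]
Hypothesis 2 gives \textbf{X1}, and \textbf{X2} holds because $\nu_{j|i}=\nu_j$. By Proposition \ref{red}, it suffices to study
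$$\sqrt N(\mu_N-\mu)(f)=\sqrt N(\bar\nu_N-\mu)(f)+\frac1{\sqrt N}\sum_{i=1}^N\big(f(X_i)-\nu_i(f)\big).$$
The first term tends to $\sigma(f)$. The second has variance
$$\bar\nu_N(f^2)-\frac1N\sum_{i=1}^N\int f(x)f(y)\,\nu_i(dx)\nu_i(dy)\ \longrightarrow\ \mu(f^2)-\int f(x)f(y)\,\eta(dx,dy).$$
Here $\bar\nu_N(f^2)$ converges by \textbf{X1}, as $f^2\le Cv$. The sum converges by Hypothesis 1, as $f(x)f(y)$ is bounded by $C(v(x)+v(y))$ and is $\eta$-a.e.\ continuous by \textbf{RU4}. Finally, \textbf{X1} gives the Lindeberg condition for $Z_{N,i}=f(X_i)/\sqrt N$:
$$\bar\nu_N\big(f^21_{\{|f|>\epsilon\sqrt N\}}\big)\le\mu\big(f^21_{\{|f|>\epsilon\sqrt N\}}\big)+\frac C{\sqrt N}\longrightarrow0 .$$
The Lindeberg--Feller theorem completes the proof.
\end{proof}

\end{document}
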